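\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\der}[2]{\frac{\mathrm{d}#1}{\mathrm{d}#2}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{Assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the optimal precision of fixed time-step Runge--Kutta methods for bidimensional spiking neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\itshape
A bidimensional spiking neuron fires when its membrane potential, which blows up in finite time, reaches a cutoff $\theta$. The errors of the Euler scheme grow without bound with $\theta$, and this defect has been attributed to all fixed time-step methods. We determine the best precision, uniform in $\theta$, that a Runge--Kutta method with fixed step $\tau$ can achieve on the time of the first spike and on the adaptation variable at this time. We assume that the input is constant, that the stage equations are solved exactly, and that the last step is shortened so as to end on the cutoff. The three standard models behave differently. For the quartic model, and for polynomial nonlinearities of any degree at least three, we construct for every $p$ an implicit method whose two errors are $O(\tau^p)$. For the adaptive exponential model, no method does better than $\tau$ on the spike time and $\tau\log(1/\tau)$ on the adaptation, and a nine-stage method attains both rates. For the quadratic model, no method keeps both errors bounded, and the optimal rate for the spike time alone is $\tau^3$.
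\end{abstract}

\section{Introduction}

Integrate-and-fire models with two variables are a common choice when many neurons have to be simulated, and such simulations usually advance all the neurons with one fixed time step. In reduced form the models read
\begin{equation}\label{eq:model}
\begin{cases}
\dot v=G(v,w):=F(v)-w+I,\\
\dot w=H(v,w):=a\,(b\,v-w).
\end{cases}
\end{equation}
A spike is recorded when the potential $v$ reaches a cutoff $\theta$. Then $v$ is reset and the adaptation $w$ is incremented. A simulator therefore has to deliver two numbers: the first time $T(\theta)$ at which $v=\theta$, and the value $W(\theta)=w(T(\theta))$, which determines the next initial condition.

The usual choices for $F$ are a quadratic polynomial \citep{izhikevich}, the function $e^v-v$ of the adaptive exponential model \citep{brette}, and the quartic $v^4+\alpha v$ \citep{touboul08}. All three are covered by our standing assumption.

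\begin{Assump}\label{ass}
The parameters $a,b>0$ and the input $I$ are constant. The function $F$ is either $e^v-v$ or a polynomial of degree $m\ge2$ with positive leading coefficient. The initial condition $X_0=(v_0,w_0)$ is fixed, and the corresponding solution satisfies $v(t)\to+\infty$ as $t$ increases to a finite time $t^*$.
\end{Assump}

The cutoff stands in for the explosion of $v$, so one would like error bounds that do not depend on it. \citet{touboul10} computed the leading error terms of the Euler scheme and found that, for both $T$ and $W$, they are unbounded in $\theta$. He asserted, without proof, that his conclusions carry over to all fixed time-step algorithms, and he proposed to use $v$ as the independent variable near the spike.

We ask how much can be achieved with the original variables and a fixed step $\tau$, and we answer this question for Runge--Kutta methods, explicit or implicit, with any number of stages. Let $E_T(\tau)$ and $E_W(\tau)$ be the suprema, over all large cutoffs, of the errors on $T$ and on $W$. The spike is located by shortening the last step (Definition~\ref{def}). The best possible orders of magnitude are the following.

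\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Nonlinearity & $E_T(\tau)$ & $E_W(\tau)$ & Theorems\\
\hline
quadratic & $\tau^3$ & infinite whenever $E_T<\infty$ & \ref{thm:quadlow}, \ref{thm:poly}(ii)\\
exponential & $\tau$ & $\tau\log(1/\tau)$ & \ref{thm:explow}, \ref{thm:expup}\\
degree $m\ge3$ & $\tau^p$, any $p$ & $\tau^p$, any $p$ & \ref{thm:poly}(i)\\
\hline
\end{tabular}
\end{center}

Thus the assertion of \citet{touboul10} fails for the exponential and quartic models. In the quartic case the blow-up causes no loss of order at all: a Butcher tableau with rational entries, depending only on $p$, gives order $p$ for all parameters and uniformly in the cutoff. In the exponential case there is a barrier at order one, which we deduce from the transcendence theorem of \citet{ax}.

For a fixed threshold, it is known that locating the spike inside the step restores the order of the integrator \citep{hansel,shelley}. The difficulty here is the uniformity in $\theta$. For scalar blow-up problems, the Euler recursion was analysed by \citet{sanz}, and the shortcomings of fixed steps led \citet{stuart} to rescale time. Recently \citet[section 2.1]{hoel} obtained a first-order bound on the blow-up time of $\dot x=x^m$ for a second-order Taylor scheme with uniform steps, the time being read on the grid. They observed no further gain from schemes of higher order.

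Fixed-step schemes designed for blow-up do exist. They use the exact solution of part of the equation or of an approximating equation \citep{beck,krainer}, or coefficients fitted to the problem \citep{meyer}. The closest precedent for our construction is Kahan's method. It is exact for $\dot x=x^2$, and \citet{kahan} showed that on quadratic vector fields it is a Runge--Kutta method. Its extension to higher degree by polarization is a multistep method \citep{polar}. We know of no earlier Runge--Kutta method with high order uniformly up to the blow-up of \eqref{eq:model}, and of no earlier lower bound for this problem that covers all implicit methods.

Section~\ref{sec:lower} contains the definitions and the lower bounds. Section~\ref{sec:upper} constructs the methods. Some properties of the exact orbits are proved in appendix~\ref{app:orbits}, and two algebraic lemmas in appendix~\ref{app:algebra}.

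\section{Lower Bounds for Fixed Time Step Methods}\label{sec:lower}

\subsection{Runge--Kutta simulation of the first spike}\label{sec:setting}

Write $X=(v,w)$ and $f=(G,H)$. The letters $c$ and $C$ denote positive constants that may depend on the model, on $X_0$ and on the method, but never on $\tau$ or $\theta$. The end of the spike takes place in the region
\[
\cR_V=\{(v,w):\ v\ge V,\ |w|\le v\}.
\]
We increase $V$ whenever it is convenient. This does not affect the constants in estimates already established on $\cR_V$. As in \citet{touboul10}, we describe the exact orbits in this region as functions of $v$.

\begin{lemma}\label{lem:orbits}
For all large $V$ the following properties hold.
\begin{enumerate}
\item On $\cR_V$ we have $G\ge F/2>0$ and $|H|\le G/2$. An orbit starting in $\cR_V$ stays there, and its time and adaptation satisfy
\begin{equation}\label{eq:phase}
\der{T}{v}=\frac1{G(v,W)},\qquad \der{W}{v}=\frac{H(v,W)}{G(v,W)}.
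\end{equation}
\item If two solutions of \eqref{eq:phase} in $\cR_V$ differ by $(e_T,e_W)$ at the level $v$, then at all higher levels their times differ by at most $|e_T|+Cv^{-3}|e_W|$ and their adaptations by at most $C|e_W|$.
\item The orbit of $X_0$ satisfies $W(\theta)=o(\theta)$, so it enters $\cR_V$. In the exponential model $W$ is bounded. In the quadratic model there are real constants $c_1,c_2,c_3$ and $c_4\ne0$ such that
\begin{equation}\label{eq:Texp}
T(\theta)=t^*+\frac{c_1}{\theta}+\frac{c_2}{\theta^2}+\frac{c_3+c_4\log\theta+o(1)}{\theta^3}.
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in appendix~\ref{app:orbits}. We fix $\theta_0>v_0$ such that $(\theta_0,W(\theta_0))$ lies in one of these regions. Then $\dot v>0$ from time $T(\theta_0)$ on.

A Runge--Kutta method with $S$ stages consists of real constants $\alpha_{ij}$ and $\beta_j$ with $\sum_j\beta_j=1$. Its step of length $h$ from $X$ is given by
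\begin{equation}\label{eq:RK}
Z_i=h\sum_{j=1}^S\alpha_{ij}f(X+Z_j),\qquad
\Psi_h(X)=X+h\sum_{j=1}^S\beta_jf(X+Z_j).
\end{equation}
We use the \emph{principal branch} of the stage equations. This is the solution issued from $Z=0$ at $h=0$, continued in $h$ for as long as it stays finite and the Jacobian with respect to $Z$ is invertible. It is defined on a maximal interval $0\le h<h_*(X)$. We write $\Psi_h(X)=(v^+,w^+)$.

\begin{definition}\label{def}
The \emph{numerical path} with step $\tau$ is
\[
X^\tau(t)=\Psi_{t-k\tau}(X_k)\quad\text{for }k\tau\le t\le(k+1)\tau,
\qquad X_k=(v_k,w_k)=X^\tau(k\tau),
\]
for as long as these steps are defined. Let $T_\tau(\theta)$ be the first time at which its potential equals $\theta$, and $W_\tau(\theta)$ its adaptation at this time. We set
\[
E_T(\tau)=\sup_{\theta\ge\theta_0}|T_\tau(\theta)-T(\theta)|,\qquad
E_W(\tau)=\sup_{\theta\ge\theta_0}|W_\tau(\theta)-W(\theta)|.
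\]
Both are infinite if some cutoff is never reached.
\end{definition}

So all steps have length $\tau$, except the one that ends on the cutoff. The path of an explicit method is bounded on bounded time intervals, which gives $E_T=\infty$. The question is what implicit methods can do.

Before the spike, the classical theory applies \citep[section II.3]{hairer}. If the method has order $p\ge1$, its path is within $O(\tau^p)$ of the exact solution on each compact subinterval of $[0,t^*)$. Fix a large $V$. For small $\tau$, both errors are then $O(\tau^p)$ uniformly in $\theta_0\le\theta\le V+1$. Moreover, with $k_0=\lceil T(V+\frac12)/\tau\rceil$, the path stays below $V+1$ until time $k_0\tau$, and
\begin{equation}\label{eq:entry}
X_{k_0}\in\cR_V,\qquad k_0\tau=T(v_{k_0})+O(\tau^p),\qquad w_{k_0}=W(v_{k_0})+O(\tau^p).
\end{equation}
We also use the fact that \eqref{eq:RK} commutes with affine changes of the variables and with changes of the unit of time.

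\subsection{The exponential model}

Close to the spike, the exponential model reduces to $\dot u=e^u$. The solution with $u(0)=0$ takes the value $-\log(1-g)$ at time $g$. We first show that no Runge--Kutta method reproduces it. We use the following theorem of \citet{ax}: \emph{if $d\ge1$ and the formal power series $y_1,\dots,y_d\in g\,\CC[[g]]$ are linearly independent over $\Q$, then the field $\CC(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})$ has transcendence degree at least $d+1$ over $\CC$.}

\begin{lemma}\label{lem:ax}
Let $L(g)$ be the result of one Runge--Kutta step of length $g$ for $\dot u=e^u$, $u(0)=0$. Then $\chi(g):=(1-e^{-L(g)})/g$ differs from $1$ for all sufficiently small $g>0$.
\end{lemma}

\begin{proof}
The stages $z_i$ and the result $L$ are analytic near $g=0$, vanish there, and satisfy
\[
z_i=g\sum_j\alpha_{ij}e^{z_j},\qquad L=g\sum_j\beta_je^{z_j}.
\]
If the lemma fails, then $e^{-L}=1-g$ identically. The field $\mathbb K=\CC(e^{z_1},\dots,e^{z_S},e^L)$ then contains $g$, and so it contains $z_1,\dots,z_S,L$. Among these series choose a basis $y_1,\dots,y_d$ of their span over $\Q$. We have $d\ge1$ because $L\ne0$. Each generator of $\mathbb K$ is algebraic over $\CC(e^{y_1},\dots,e^{y_d})$, so $\mathbb K$ has transcendence degree at most $d$. But $\mathbb K$ contains all the $y_i$ and $e^{y_i}$, which contradicts Ax's theorem.
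\end{proof}

\begin{theorem}\label{thm:explow}
Let $F(v)=e^v-v$, under Assumption~\ref{ass}. For every Runge--Kutta method there is $c>0$ such that, for all small $\tau$,
\[
E_T(\tau)\ge c\,\tau,\qquad E_W(\tau)\ge c\,\tau\log(1/\tau).
\]
Errors of these sizes occur at cutoffs $\theta=\log(1/\tau)+O(1)$ that the numerical path first reaches at a grid time.
\end{theorem}

\begin{proof}
Let $X=(v,w)\in\cR_V$, and let $G,H$ denote the values at $X$. Write the points of the plane as $(v+u,\,w+v\omega/G)$ and take $1/G$ as the unit of time. A step of length $h$ from $X$ becomes a step of length $g=hG$ from the origin for
\begin{equation}\label{eq:expscaled}
\dot u=1+\frac{e^v}{G}(e^u-1)-\frac uG-\frac{v\,\omega}{G^2},\qquad
\dot\omega=\frac Hv+\frac{ab\,u}{v}-\frac{a\,\omega}{G}.
\end{equation}
The ratio $H/v$ is bounded. As $v\to\infty$, the difference between this vector field and $(e^u,H/v)$ tends to zero, with all its derivatives, on bounded sets. By the implicit function theorem there are $g_0\in(0,\frac14]$ and $V$ with the following properties. For $X\in\cR_V$ and $0\le g\le g_0$ the step is defined, $v^+$ increases with $h$, and
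\begin{equation}\label{eq:expstep}
\tfrac12g\le v^+-v\le2g,\qquad v^+-v=L(g)+o(1),\qquad w^+-w=h\,(H+o(v)).
\end{equation}
The remainders are uniform as $v\to\infty$. By Lemma~\ref{lem:ax} we may assume that $\chi\ne1$ on $(0,g_0]$.

From \eqref{eq:expstep} we get $|w^+-w|\le Cve^{-v}(v^+-v)$ and $v^+-v\le\frac12$. For $V$ large, such a step therefore stays in $\cR_V$ and multiplies $G$ by at most $2$. Start from $X_{k_0}$. As long as $g_k:=\tau G(X_k)<g_0/2$, each step increases $v$ by at least $c\tau$. Hence there is a first $k>k_0$ with $g_k\ge g_0/2$, and it satisfies $g_k\le g_0$. It follows that $v_k=\log(1/\tau)+O(1)$. Summing the bound on $|w^+-w|$ gives $w_k=O(1)$.

Take the two cutoffs $\theta=v_k$ and $\theta'=v_{k+1}$. They are first reached at the times $k\tau$ and $(k+1)\tau$. As $\tau\to0$, \eqref{eq:expstep} gives
\[
T_\tau(\theta')-T_\tau(\theta)=\tau,\qquad
W_\tau(\theta')-W_\tau(\theta)=ab\,\theta\,\tau\,(1+o(1)).
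\]
For the exact orbit we integrate \eqref{eq:phase}. Since $W$ is bounded, $\theta'-\theta=L(g_k)+o(1)$ and $e^{-\theta}=(1+o(1))\tau/g_k$, we find
\[
T(\theta')-T(\theta)=\tau\,(\chi(g_k)+o(1)),\qquad
W(\theta')-W(\theta)=ab\,\theta\,\tau\,(\chi(g_k)+o(1)).
\]
On $[g_0/2,g_0]$ the function $|\chi-1|$ has a positive minimum. So each of the two errors has the stated size at $\theta$ or at $\theta'$.
\end{proof}

Because these cutoffs are reached at grid times, the same bounds hold if the shortened step is replaced by any interpolation of the grid values as functions of $v$.

\subsection{The quadratic model}

In the quadratic model the adaptation diverges at the spike \citep{touboul09}, and it does so logarithmically. A Runge--Kutta step, on the other hand, is an algebraic function of $h$. Both parts of the next theorem come from this mismatch.

\begin{theorem}\label{thm:quadlow}
Let $F$ be quadratic, under Assumption~\ref{ass}. For every Runge--Kutta method:
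\begin{enumerate}
\item $E_T(\tau)+E_W(\tau)=\infty$ for every $\tau>0$;
\item there is $c>0$ such that $E_T(\tau)\ge c\,\tau^3$ for all small $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $X$, the arc $h\mapsto(h,Z,v^+,w^+)$ solves $2S+2$ polynomial equations of degree at most $3$ in $2S+3$ unknowns, and their Jacobian has full rank along it. So the arc lies in a one-dimensional component of their complex zero set. By B\'ezout's inequality \citep{heintz}, the degree of this component is at most the product of the degrees of the equations. Linear projections do not increase the degree. Hence any two of $h,v^+,w^+$ satisfy, throughout the step, a nonzero polynomial relation of degree at most $3^{2S+2}$.

(i) Suppose that both errors are finite. Then the increasing function $T_\tau$ is bounded, so all large cutoffs are reached during the same step. Thus $R(\theta,W_\tau(\theta))=0$ for large $\theta$, for some polynomial $R\ne0$. By \eqref{eq:Wlog} in appendix~\ref{app:orbits}, $W_\tau(\theta)=(ab/\kappa)\log\theta+O(1)$, where $\kappa$ is the leading coefficient of $F$. Among the monomials of $R$ of highest degree in $\theta$, the one of highest degree in $W_\tau$ then dominates all the other monomials of $R$. This is a contradiction.

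(ii) Suppose that $E_T(\tau)=o(\tau^3)$ along a sequence $\tau\to0$. Put $\theta=x/\tau$ with $1\le x\le2$. By \eqref{eq:Texp}, $T_\tau$ varies by $O(\tau)$ on this range, which is therefore covered by a bounded number of steps. After passing to a subsequence, there is a fixed interval $\mathcal I\subset[1,2]$ of positive length that is covered by a single step for each $\tau$. On $\mathcal I$ set
\[
\varphi_\tau(x)=\theta^3\Bigl(T_\tau(\theta)-t^*-\frac{c_1}\theta-\frac{c_2}{\theta^2}\Bigr)-c_3-c_4\log\frac1\tau .
\]
By \eqref{eq:Texp}, $\varphi_\tau(x)\to c_4\log x$. The change of variables from $(v^+,h)$ to $(x,\varphi_\tau)$ is birational, of bounded degree. Hence $R_\tau(x,\varphi_\tau(x))=0$ on $\mathcal I$ for nonzero polynomials $R_\tau$ of bounded degree. Normalize their coefficient vectors and extract a convergent subsequence. The limit is a nonzero polynomial relation between $x$ and $\log x$ on $\mathcal I$, which is impossible.
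\end{proof}

\section{Fixed Time Step Methods of Optimal Precision}\label{sec:upper}

A method can be accurate for all cutoffs only if its numerical path blows up close to the right time. We obtain such methods by adding to an explicit scheme an implicit correction, which is negligible far from the spike and carries the singularity.

\subsection{Building Runge--Kutta methods}

It is easier to write equations than tableaux. Consider a finite system with vector unknowns $U_i$ and constant coefficients,
\begin{equation}\label{eq:system}
U_i=h\sum_l\mu_{il}\,f\Bigl(X+\sum_j\lambda_{lj}U_j\Bigr),\qquad
\Psi_h(X)=X+\sum_i\nu_iU_i .
\end{equation}
For polynomial fields we may also use derivatives of $f$. An \emph{operation} is a map
\[
(V_1,\dots,V_k)\mapsto h\,f^{(k)}(X)(V_1,\dots,V_k),\qquad k\ge0,
\]
where $k=0$ gives the vector $hf(X)$, written $hf$. An \emph{expression} is built from the unknowns by finitely many operations and rational linear combinations. A \emph{scheme} is a finite system of equations $U_i=\text{expression}$, in whose right-hand sides the unknowns occur only inside operations, together with an output $X+\text{expression}$. Principal branches are defined as for \eqref{eq:RK}.

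\begin{lemma}\label{lem:realize}
\begin{enumerate}
\item The system \eqref{eq:system} can be written in the form \eqref{eq:RK}, with the same $h_*$ and $\Psi_h$.
\item For every scheme and every integer $D$ there is a rational tableau that has the same $h_*$ and $\Psi_h$ as the scheme on all polynomial vector fields of degree at most $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take the matrix products $\alpha=\lambda\mu$ and $\beta=\nu\mu$. The maps $Z=\lambda U$ and $U=h\mu f(X+Z)$ are inverse bijections between the two sets of solutions. The Jacobian determinants agree, by the identity $\det(1-PQ)=\det(1-QP)$.

(ii) Name the result of each operation by a new unknown. The new equations are explicit and triangular in the new unknowns, so they change neither the solutions nor the Jacobian determinant. The arguments of all operations are now linear combinations of unknowns. Next, $f^{(k)}(X)(V_1,\dots,V_k)$ is the coefficient of $t_1\cdots t_k$ in the polynomial $f(X+\sum t_jV_j)$. By Lagrange interpolation it is a fixed rational combination of the values at $t\in\{0,\dots,D\}^k$. This puts the scheme in the form \eqref{eq:system}.
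\end{proof}

\subsection{Error accumulation during the spike}

Consider a step from $X\in\cR_V$ with $v^+\ge v$. Suppose that the exact orbit from $X$ reaches the level $v^+$ after a time $\bar t$, with adaptation $\bar w$. We define the \emph{local errors} of the step as
\[
e_T=h-\bar t,\qquad e_W=w^+-\bar w .
\]
Measuring errors at equal levels rather than at equal times is a familiar device for scalar equations \citep[see e.g.][]{hoel,boros}.

\begin{lemma}\label{lem:sum}
Consider a method of order $p$. Suppose that for large $V$, all $X\in\cR_V$ and all $0\le h<h_*(X)$,
\begin{equation}\label{eq:hyp}
h_*(X)\le\frac Cv,\qquad \lim_{h\uparrow h_*(X)}v^+=\infty,\qquad
v^+-v\ge\frac{hG}2,\qquad |w^+-w|\le v^+-v .
\end{equation}
Then for small $\tau$ the numerical path blows up during the step from some $X_{k_1}$, with $k_1=O(1/\tau)$, and
\[
E_T\le C\tau^p+C\sum_{k=k_0}^{k_1}\sup_h\Bigl(|e_T|+\frac{|e_W|}{(v^+)^3}\Bigr),\qquad
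E_W\le C\tau^p+C\sum_{k=k_0}^{k_1}\sup_h|e_W| .
\]
The suprema are over the steps from $X_k$ with $h\le\tau$ and $h<h_*(X_k)$.
\end{lemma}

\begin{proof}
By the last inequality in \eqref{eq:hyp}, the path stays in $\cR_V$ after time $k_0\tau$. A full step from $X_k$ requires $\tau v_k\le C$, and it gives $v_{k+1}\ge v_k+c\tau v_k^2$. Hence $1/v_k-1/v_{k+1}\ge c\tau$ with another constant $c$. So after $O(1/\tau)$ steps we have $h_*(X_k)\le\tau$, and the path blows up in the next one. In particular it reaches every cutoff.

The cutoffs $\theta\le V+1$ were treated in section~\ref{sec:setting}. A larger cutoff is reached in a step from some $X_k$ with $k\ge k_0$. Consider the solutions of \eqref{eq:phase} through $X_{k_0},\dots,X_k$ and $(\theta,W_\tau(\theta))$, each point being taken at its numerical time. Two consecutive solutions differ, at the level where the step between them ends, by the local errors of this step. Transport these differences and those of \eqref{eq:entry} to the level $\theta$ by Lemma~\ref{lem:orbits}(ii), and add them.
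\end{proof}

\subsection{A nine-stage method for the exponential model}

For two vectors $U_0,U_1$, let $\Delta_i$ be the difference operator $(\Delta_if)(X)=f(X+U_i)-f(X)$. Consider Heun's method with an implicit correction:
\begin{equation}\label{eq:nine}
\begin{cases}
U_0=hf(X),\\
U_1=h\,\Delta_0\bigl(\Delta_0+\Delta_1-(4-\Delta_0)\Delta_1^2\bigr)f(X),\\
\Psi_h(X)=X+\frac h2\bigl(f(X)+f(X+U_0)\bigr)+U_1 .
\end{cases}
\end{equation}
It evaluates $f$ at the nine points $X+iU_0+jU_1$, $0\le i,j\le2$. By Lemma~\ref{lem:realize}(i), with $hf(X+U_0)$ as a third unknown, it is a nine-stage Runge--Kutta method. Since $U_1=O(h^3)$, it has order at least two.

\begin{theorem}\label{thm:expup}
Let $F(v)=e^v-v$, under Assumption~\ref{ass}. The method \eqref{eq:nine} satisfies $E_T(\tau)=O(\tau)$ and $E_W(\tau)=O(\tau\log(1/\tau))$ as $\tau\to0$.
\end{theorem}

\begin{proof}
\emph{The principal branch.} Take $V$ such that $\frac12\le e^v/G\le2$ on $\cR_V$. For $X\in\cR_V$ and $0<g:=hG<\log5$ put
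\[
A=e^g-1,\qquad B=4-A>0,\qquad \gamma=he^vA,
\qquad\text{so that}\quad \tfrac12gA\le\gamma\le2A^2 .
\]
Second differences annihilate the affine part of $f$. Hence $U_1=(u,0)$, where, with $x=e^u-1$,
\[
\phi(u):=u-\gamma\,(A+x-Bx^2)=0 .
\]
The Jacobian determinant of the system is $\phi'(u)=1+\gamma(1+x)(2Bx-1)$. We claim that it is positive at every root $u>0$. Since $u\le x$, such a root satisfies
\begin{equation}\label{eq:root}
Bx^2\ge A+(1-1/\gamma)\,x .
\end{equation}
If $\gamma\ge2$, this gives $2Bx\ge1$ and $\phi'\ge1$. If $\gamma<2$ then $B\ge1$, because $A>3$ would imply $\gamma>\frac32\log4>2$. For $1\le\gamma<2$ we have $A\ge\frac12$, and \eqref{eq:root} gives $(Bx)^2\ge AB\ge\frac12$, so again $\phi'\ge1$. For $\gamma<1$ we have $\phi'\ge1-\gamma(1+x)(1-2x)\ge1-\gamma>0$. This proves the claim.

As $\phi(0)<0$ and $\phi(+\infty)=+\infty$, there is exactly one positive root, and it is simple. It lies on the principal branch, because the solution issued from $h=0$ is $u=\gamma A(1+o(1))>0$. When $g\uparrow\log5$ we have $B\to0$, and $x\to\infty$ by \eqref{eq:root}. Thus $h_*=(\log5)/G$. Finally, for $V$ large,
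\begin{align*}
v^+-v&=g+\tfrac12(\gamma-hg-h^2H)+u\ \ge\ \tfrac12g+u,\\
w^+-w&=hH+\tfrac12ah\,(bg-hH)=O(hv).
\end{align*}
Hence \eqref{eq:hyp} holds.

\emph{Local errors.} We have
\begin{equation}\label{eq:explocal}
|e_T|\le Chg^2,\qquad |e_W|\le Cvhg^2 .
\end{equation}
Indeed, for $g$ below a small constant $g_0$, the local errors for the rescaled system \eqref{eq:expscaled} are uniformly $O(g^3)$. This is because the method has order two, the vector fields have uniformly bounded derivatives near the origin, and $\dot u=1$ there. Undoing the scaling gives \eqref{eq:explocal}. For $g\ge g_0$ we have $e^{-v}\le Ch$. Then \eqref{eq:explocal} follows from $\bar t\le Ce^{-v}$, $|\bar w-w|\le Cve^{-v}$ and $w^+-w=O(hv)$.

\emph{Summation.} Put $z_k=\tau e^{v_k}$. For a full step, $z_k\le2\log5$ and $z_{k+1}\ge z_ke^{z_k/4}\ge z_k+z_k^2/4$. Therefore $\sum_{k=k_0}^{k_1-2}z_k^2\le4z_{k_1-1}\le C$. In the last two steps $g\le\log 5$. So $\sum_k\sup_hg^2$ is bounded. In every step $h\le\min(\tau,Ce^{-v})$, which gives $vh\le C\tau\log(1/\tau)$. The theorem now follows from \eqref{eq:explocal} and Lemma~\ref{lem:sum}.
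\end{proof}

\subsection{Methods of high order for polynomial models}

\begin{theorem}\label{thm:poly}
\begin{enumerate}
\item For all $m\ge3$ and $p\ge1$ there is a Runge--Kutta method with rational coefficients, of classical order at least $p$, with the following property. For every polynomial $F$ of degree $m$ and all $a,b,I,X_0$ satisfying Assumption~\ref{ass},
\[
E_T(\tau)+E_W(\tau)=O(\tau^p)\qquad(\tau\to0).
\]
\item There is a Runge--Kutta method with rational coefficients such that $E_T(\tau)=O(\tau^3)$ for every quadratic $F$ and all $a,b,I,X_0$ satisfying Assumption~\ref{ass}.
\end{enumerate}
\end{theorem}

The idea is that, for $m\ge3$ and to any finite order in $1/v$, the exact flow is an algebraic function of $h$ all the way to the blow-up. Implicit stages can be made to solve the equations that define this function. Writing an algebraic power series as a component of a polynomial fixed-point system, with a factor $h$ in every equation, is an idea borrowed from the normal form of \citet{greibach} for context-free grammars. Here we also need the system to remain nonsingular until the blow-up, and its coefficients to be independent of the model.

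\paragraph{Normalization.}
Set $n=m-1$. For $X\in\cR_V$ let
\[
\ell=\sqrt{m(m-1)\,G/F''(v)}=v\,(1+O(1/v)).
\]
Write the points of the plane as $(v+\ell u,\,w+G\omega)$ and take $\ell/G$ as the unit of time. A step of length $h$ from $X$ becomes a step of length $g=hG/\ell$ from the origin for
\begin{equation}\label{eq:normal}
\dot u=(1+u)^m+\sum_{k=1}^m\varepsilon_ku^k-\omega,\qquad
\dot\omega=\eta_0+\eta_1u-\eta_2\omega,
\end{equation}
where
\[
q_k:=\binom mk+\varepsilon_k=\frac{\ell^kF^{(k)}(v)}{k!\,G},\qquad
\eta_0=\frac{\ell H}{G^2},\qquad \eta_1=\frac{ab\,\ell^2}{G^2},\qquad \eta_2=\frac{a\ell}{G}.
\]
Our choice of $\ell$ makes $\varepsilon_2=0$, so $q_2$ is a constant. Let $\delta$ be the vector formed by the other $\varepsilon_k$ and by $\eta_0,\eta_1,\eta_2$. On $\cR_V$ we have
\begin{equation}\label{eq:small}
|\delta|\le C/v,\qquad |\eta_0|+|\eta_1|\le C/v^2,\qquad g\le Chv^n .
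\end{equation}
We now treat $\delta$ as a free small parameter and design a scheme for \eqref{eq:normal}.

Fix an integer $N\ge2$. Let $\Lambda$ be the finite-dimensional algebra of rational polynomials in $\delta$ modulo the monomials of degree $N$. We identify its elements with polynomials of degree less than $N$, and write $\equiv$ for equality of Taylor expansions in $\delta$ modulo these monomials. Let $\cA\subset\Lambda$ be the subalgebra generated by $1$, the $\varepsilon_k$, and the products $\eta_0\eta_2^j$ and $\eta_1\eta_2^j$ for $j\ge0$. Equivalently, $\cA$ consists of the elements that no longer depend on $\eta_2$ when $\eta_0=\eta_1=0$. Finally, put
\[
y=(1-\zeta)^{1/n},\qquad 0\le\zeta<1 .
\]

We need three lemmas. The first describes the exact flow and is proved in appendix~\ref{app:orbits}.

\begin{lemma}\label{lem:flow}
Let $m\ge3$, or let $m=2$ and $\eta_0=\eta_1=0$. For small $\delta$, the solution of \eqref{eq:normal} issued from the origin blows up at a time $\sigma_*(\delta)$, which is analytic in $\delta$, with $\sigma_*(0)=1/n$. At time $\sigma_*\zeta$ it is given by
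\[
1+u=P(y,\delta)/y,\qquad \omega=Q(y,\delta),
\]
where $P,Q$ are analytic near $[0,1]\times\{0\}$ and $P(y,0)=1$. The expansion of $\sigma_*$ belongs to $\cA$, and
\begin{equation}\label{eq:flow}
(u,\omega)\equiv Q_0(\zeta)+\sum_{j=-1}^{d}\mathbf c_j\,y^j
\end{equation}
for some integer $d$. Here $Q_0\in\Lambda^2[\zeta]$ has degree less than $N$, $\mathbf c_{-1}\in\cA\times\{0\}$, and $\mathbf c_j\in\cA\times\eta_1\Lambda$ for $j\ge0$.
\end{lemma}

The other two are proved in appendix~\ref{app:algebra}. One says that explicit stages can produce the coefficients $\mathbf c_j$, at the price of a high power of $g$. The other rewrites $y^j$ so that, apart from a Taylor polynomial, only high powers are needed.

\begin{lemma}\label{lem:coeff}
There is $K_0=K_0(m,N)$ with the following property. For all $k\ge K_0$ and $\mathbf c\in\cA\times\eta_1\Lambda$ there is an expression, linear in one unknown and homogeneous of degree $k$ in $h$, which for \eqref{eq:normal} maps $(x,0)$ to $g^kx\,\tilde{\mathbf c}(\delta)$, where $\tilde{\mathbf c}$ is polynomial and $\tilde{\mathbf c}\equiv\mathbf c$. If the second component of $\mathbf c$ is zero, that of $\tilde{\mathbf c}$ can be taken identically zero.
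\end{lemma}

\begin{lemma}\label{lem:multi}
Let $K\ge1$. There are functions $\xi=(\xi_0,\dots,\xi_{K-1})$, analytic for $|s|<1$ and zero at $s=0$, with the following properties.
\begin{enumerate}
\item They solve a system $\xi=\Pi(s,\xi)$, where $\Pi$ is polynomial with rational coefficients and each of its monomials is $s$ or has degree at least two. Along this solution, $\det(1-\partial_\xi\Pi)\ne0$ for $0\le s<1$.
\item For each integer $j\ge-1$,
\begin{equation}\label{eq:multi}
y^j=\pi_j(\zeta)+\sum_{i=0}^{K-1}\zeta^{K+i}\,\psi_{ji}(\zeta^K),
\end{equation}
where $\pi_j$ is the Taylor polynomial of $y^j$ of degree less than $K$, and $\psi_{ji}(s)$ is a rational polynomial in $s$ and $\xi(s)$. On $0\le\zeta<1$, each term of the sum is $O(1/y)$ if $j=-1$ and $O(1)$ if $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
If $m\ge3$, put $N=m+(p+1)n$ and $\rho=|\delta|^N$. If $m=2$, put $p=4$, $N=2$ and $\rho=|\delta|^2+|\eta_0|+|\eta_1|$. In this second case $\sigma_*$, $P$, $Q=0$ and the $\mathbf c_j$ are those of the system with $\eta_0=\eta_1=0$. In both cases let $K=\max(K_0+4,\,N,\,p+1)$.

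\emph{The scheme.} Define the product $U*U'=\frac h2f''(X)(U,U')$. For \eqref{eq:normal} it equals $(q_2g\,xx',0)$, where $x,x'$ are the first components of $U,U'$. In particular $V_0:=(hf*hf)/q_2=(g^3,0)$. Applying Lemma~\ref{lem:coeff} to $V_0$, with $k=K-4$, we get an expression $V_1$ without unknowns such that
\[
V_1=\Bigl(\frac{s}{q_2g},0\Bigr),\qquad s:=g^Ke(\delta),\qquad e\equiv\sigma_*^{-K}.
\]
Introduce unknowns $U_0,\dots,U_{K-1}$ and the equations
\begin{equation}\label{eq:implicit}
U_i=\Pi_i(V_1,U_0,\dots,U_{K-1}),
\end{equation}
in which the monomials are evaluated with the product $*$, bracketed in any fixed way. By Lemma~\ref{lem:multi}(i), these are admissible equations for a scheme. For \eqref{eq:normal}, their second components say that the $U_i$ have zero second component. Their first components, multiplied by $q_2g$, are the system $\xi=\Pi(s,\xi)$. So the principal branch exists for $0\le s<1$, and it is $U_i=(\xi_i(s)/(q_2g),0)$.

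On vectors $(x,0)$, the $*$-products with $V_1$ and $U_i$ act as multiplication by $s$ and $\xi_i(s)$. Starting from $V_0$, we can therefore form expressions equal to $(g^3\psi_{ji}(s),0)$. Apply to them Lemma~\ref{lem:coeff} with $k=K+i-3$ and $\mathbf c=\sigma_*^{-K-i}\mathbf c_j$. This gives expressions equal to $g^{K+i}\psi_{ji}(s)\,\tilde{\mathbf c}_{ji}(\delta)$, and those with $j=-1$ have zero second component.

Let $\Theta$ be the Taylor polynomial in $h$, of degree less than $K$, of the exact increment. It is a rational combination of elementary differentials, hence an expression. The increment of our scheme is
\begin{equation}\label{eq:output}
(u^+,\omega^+)=\Theta+\sum_{j=-1}^d\sum_{i=0}^{K-1}g^{K+i}\,\psi_{ji}(s)\,\tilde{\mathbf c}_{ji}(\delta).
\end{equation}
The scheme depends only on $m$ and $p$. For any smooth vector field the double sum is $O(h^K)$. Convert the scheme into a tableau by Lemma~\ref{lem:realize}(ii), with $D=\max(m,p)$. The order conditions up to order $p$ can be tested on polynomial fields of degree at most $p$ \citep[section II.2]{hairer}, so this tableau has classical order at least $p$.

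\emph{Comparison with the exact flow.} Put $\tilde\sigma=e^{-1/K}=\sigma_*+O(|\delta|^N)$ and $\zeta=g/\tilde\sigma$, so that $s=\zeta^K$. Then
\[
g^{K+i}\tilde{\mathbf c}_{ji}=\zeta^{K+i}(\mathbf c_j+O(\rho)),\qquad
\Theta=Q_0(\zeta)+\sum_j\mathbf c_j\pi_j(\zeta)+O(\rho).
\]
The second identity is obtained by keeping the terms of degree less than $K$ in $\zeta$ in \eqref{eq:flow}. For $m=2$ it also uses that setting $\eta_0=\eta_1=0$ changes $\Theta$ by $O(\rho)$. Insert both identities in \eqref{eq:output} and use Lemma~\ref{lem:multi}(ii). The only unbounded terms are those with $j=-1$, and they do not enter the second component. Hence, uniformly for $0\le\zeta<1$,
\begin{equation}\label{eq:close}
1+u^+=\frac{P(y,\delta)+O(\rho)}{y},\qquad \omega^+=Q(y,\delta)+O(\rho).
\end{equation}
In particular $u^+\to\infty$ as $g\uparrow\tilde\sigma$. So $h_*=\tilde\sigma\ell/G\le C/v$, and $g$ is bounded.

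We also have $u^+\ge g/2$ for small $\delta$. For $g$ below a small constant this follows from $u^+=g+O(g^2)$. For larger $g$ it follows from $1+u^+=(1+O(|\delta|))/y$ and $1/y\ge1+\zeta/n=1+g+O(|\delta|)$.

\emph{Local errors.} Let $\sigma(r)$ and $\omega(r)$ be the time and the second component of the exact solution of \eqref{eq:normal}, as functions of $r=1/(1+u)\in(0,1]$. They solve \eqref{eq:r} in appendix~\ref{app:orbits}. With $r^+=1/(1+u^+)$, the local errors are
\[
e_T=\frac\ell G\,\bigl(g-\sigma(r^+)\bigr),\qquad e_W=G\,\bigl(\omega^+-\omega(r^+)\bigr).
\]
By \eqref{eq:close}, $r^+=y/P+O(\rho)$. For $m\ge3$, the functions $\sigma$ and $\omega$ are uniformly Lipschitz, $\sigma(y/P)=\sigma_*\zeta=g+O(\rho)$, and $\omega(y/P)=Q$. So both brackets are $O(\rho)$.

For $m=2$, the same argument gives $g-\sigma^0(r^+)=O(\rho)$, where $\sigma^0$ corresponds to $\eta_0=\eta_1=0$. As long as the denominator $\mathcal D$ of \eqref{eq:r} is at least $\frac12$, Gronwall's inequality gives $|\omega(r)|\le C\rho\,(1+|\log r|)$. Then $r^2\omega=O(\rho)$. So $\mathcal D$ stays close to $1$ on all of $(0,1]$, and $\sigma=\sigma^0+O(\rho)$. The first bracket is thus $O(\rho)$, and the second is $O(\rho(1+|\log r^+|))$.

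In both cases these bounds can be multiplied by $g^K$. This is clear when $g$ is bounded below. Near $(g,\delta)=(0,0)$, the two brackets are analytic, and they are divisible by $g^K$ because $\Theta$ is the exact Taylor polynomial. The bounds just proved show that each monomial in their power series has degree at least $N$ in $\delta$ or, when $m=2$, contains $\eta_0$ or $\eta_1$. So they are $O(g^K\rho)$ there. Using \eqref{eq:small} and $K\ge p+1$, we obtain
\begin{align}
m\ge3:&\qquad |e_T|+|e_W|\le Cv^{m-N}g^{p+1}\le Ch^{p+1},\label{eq:loc3}\\
m=2:&\qquad |e_T|\le Cv^{-3}g^5,\qquad |e_W|\le Cg^5\bigl(1+\log(1+u^+)\bigr).\label{eq:loc2}
\end{align}

\emph{Summation.} In both cases $|e_W|\le Cu^+$. For $V$ large this is at most $\ell u^+/2=(v^+-v)/2$. Lemma~\ref{lem:orbits}(i) gives $|\bar w-w|\le(v^+-v)/2$, and $u^+\ge g/2$ means that $v^+-v\ge hG/2$. So \eqref{eq:hyp} holds and Lemma~\ref{lem:sum} applies. For $m\ge3$ we add \eqref{eq:loc3} over $O(1/\tau)$ steps, which proves (i).

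For $m=2$ we have $1+u^+\le Cv^+/v$, so \eqref{eq:loc2} gives
\[
|e_T|+(v^+)^{-3}|e_W|\le Cv^{-3}g^5\le Ch^5v^2 .
\]
As $hv\le C$, each of the last two steps contributes $O(\tau^3)$. For the others, $\tau v_k^2\le C(v_{k+1}-v_k)$, so together they contribute at most $C\tau^4v_{k_1-1}\le C\tau^3$. This proves (ii).
\end{proof}

\section{Discussion}

The precision available with a fixed time step depends on the type of the singularity. For polynomial models of degree at least three, the spike is algebraic to every order, and Runge--Kutta stages can follow it to every order. In the quadratic model, the adaptation contains a logarithm at leading order, and this logarithm reaches the spike time at order $\theta^{-3}$. In the exponential model, the stage equations cannot reproduce even the leading profile. Each lower bound appears at the first term of the spike that the stages are unable to represent.

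For the exponential and quadratic models, these bounds show that arbitrarily high order, uniformly in the cutoff, requires leaving the class of methods considered here. One can vary the step, or change variables as in the algorithm of \citet{touboul10}. The bounds concern the supremum over cutoffs. They do not exclude cancellations at a particular cutoff tuned to the method and to $\tau$.

Theorem~\ref{thm:poly} is an existence result. Its tableaux are large, their stage equations become singular at the blow-up, and we have not studied rounding errors or the cost of solving these equations. We make no claim that they compete in practice with integration in the phase plane. We also leave open the smallest number of stages that gives uniform order $p$ on the quartic model, and the extension of the upper bounds to time-dependent inputs.

\appendix

\section{Properties of the Exact Orbits}\label{app:orbits}

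\begin{proof}[Proof of Lemma~\ref{lem:orbits}]
(i) As $v\to\infty$ we have $G/F\to1$ and $H/F\to0$, uniformly for $|w|\le v$. So $v$ can be used as the independent variable, and $|\mathrm dW/\mathrm dv|\le\frac12$ preserves the inequality $|w|\le v$.

(ii) On $\cR_V$ we have $|\partial_w(H/G)|=|H/G^2-a/G|\le C/F$ and $|\partial_w(1/G)|\le4/F^2$. Since $F\ge cv^2$, the function $1/F$ is integrable and $\int_v^\infty F^{-2}\le Cv^{-3}$. Gronwall's inequality gives the bound on the adaptations, and one more integration gives the bound on the times.

(iii) The second equation of \eqref{eq:model} gives $|W(\theta)|\le|w_0|+ab\int_0^{T(\theta)}|v|\,\mathrm dt$. The potential is bounded below on $[0,t^*)$, so $|v|/\theta\le1$ on $[0,T(\theta)]$ for large $\theta$. By dominated convergence, $W(\theta)=o(\theta)$. In the exponential model, $\mathrm dW/\mathrm dv=O(ve^{-v})$ is integrable.

In the quadratic model with leading coefficient $\kappa$, we first get $\mathrm dW/\mathrm dv=O(1/v)$ and $W=O(\log v)$. Then $\mathrm dW/\mathrm dv=ab/(\kappa v)+O(v^{-2}\log v)$, so
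\begin{equation}\label{eq:Wlog}
W(v)=\frac{ab}\kappa\log v+\text{const}+o(1).
\end{equation}
Finally $1/G=1/F+(W-I)/F^2+o(v^{-4})$. Integrating from $\theta$ to $\infty$ gives \eqref{eq:Texp}, with $c_4=-ab/(3\kappa^3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Denote the time in \eqref{eq:normal} by $\sigma$. In the variable $r=1/(1+u)$, the system reads
\begin{equation}\label{eq:r}
\der\sigma r=-\frac{r^{m-2}}{\mathcal D},\qquad
\der\omega r=-\frac{(\eta_0-\eta_2\omega)\,r^{m-2}+\eta_1(1-r)\,r^{m-3}}{\mathcal D},
\end{equation}
with $\sigma(1)=\omega(1)=0$ and
\[
\mathcal D=1+\sum_k\varepsilon_k(1-r)^kr^{m-k}-r^m\omega .
\]
Under the hypothesis of the lemma, the right-hand sides are regular at $r=0$. For $\delta=0$ the solution is $\sigma=(1-r^n)/n$, $\omega=0$. Hence $\sigma$ and $\omega$ are analytic in $(r,\delta)$ near $[0,1]\times\{0\}$.

Their Taylor coefficients in $\delta$ belong to $\Q[r]$. For $\omega$ this follows by induction on the degree in $\delta$, because the terms of a given degree on the right-hand side involve only terms of lower degree of $\omega$. For $\sigma$ it then follows by integration.

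The blow-up time is $\sigma_*=\sigma(0)$. At the time $\sigma(r)=\sigma_*\zeta$ we have
\[
y=\Bigl(1-\frac{\sigma(r)}{\sigma_*}\Bigr)^{1/n}
=r\,\Bigl(\frac1{\sigma_*}\int_0^1\frac{t^{n-1}}{\mathcal D(rt)}\,\mathrm dt\Bigr)^{1/n}.
\]
The last factor is analytic, equals $1$ at $\delta=0$, and has Taylor coefficients in $\Q[r]$. So the map $r\mapsto y$ can be inverted analytically near $[0,1]$. By induction on the degree in $\delta$, the ratio $r/y$ has Taylor coefficients in $\Q[y]$. The same is then true of $P=y/r$ and $Q=\omega$.

When $\eta_0=\eta_1=0$ we have $\omega=0$, and $\eta_2$ drops out of \eqref{eq:r}. Thus the expansions of $\sigma_*$ and $P$ lie in $\cA$ and $\cA[y]$. When $\eta_1=0$, the equation for $\omega$ in \eqref{eq:normal} decouples, and
\[
\omega=\eta_0\sum_{k\ge1}(-\eta_2)^{k-1}\frac{(\sigma_*\zeta)^k}{k!}.
\]
In $\Lambda$ this is a polynomial in $\zeta$ of degree less than $N$. We take it as the second component of $Q_0$, the first being zero. What remains of the expansion of $Q$ is its part divisible by $\eta_1$, which lies in $\eta_1\Lambda[y]$. This gives \eqref{eq:flow}.
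\end{proof}

\section{Two Algebraic Lemmas}\label{app:algebra}

\begin{proof}[Proof of Lemma~\ref{lem:coeff}]
For \eqref{eq:normal} at the origin, $hf=g\,(1,\eta_0)$ and $hf'=gJ$, with
\[
J=\begin{pmatrix}q_1&-1\\ \eta_1&-\eta_2\end{pmatrix}.
\]
Let $A_k\subset\Lambda$ be the space of the classes of polynomials $e$ such that $g^ke(\delta)$ is the first component of an expression without unknowns, homogeneous of degree $k$ in $h$. Then $1\in A_1$. Since $q_2$ is a nonzero constant, the product $*$ shows that $A_kA_l\subset A_{k+l+1}$. In particular $A_k\subset A_{k+2}$, and $A:=\bigcup_{k\text{ odd}}A_k$ is a subalgebra of $\Lambda$ containing $1$.

The expression $hf'(hf)$ shows that $z=q_1-\eta_0\in A_2$, so $z^2\in A$. The element $z^2/m^2-1$ is nilpotent. Hence $m/z=(z^2/m^2)^{-1/2}$ is a polynomial in $z^2$, by the binomial series, and $1/z\in A_l$ for some odd $l$. It follows that $1=z\cdot(1/z)\in A_{l+3}$. So $A_k\subset A_{k+l+4}$ for all $k$, and $l+4$ is odd. As $\Lambda$ has finite dimension, we conclude that $A_k\subset A$ for all $k$, with equality for all large $k$. Moreover $q_j\in A$ for $j\ge2$, by considering $hf^{(j)}(hf,\dots,hf)$.

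Let $M_k\subset\Lambda^2$ be the space of the pairs $\mathbf c$ that are realized, as in the statement, by a linear expression of degree $k$. Taking $*$-products shows that $A\times\{0\}\subset M_k$ for large $k$, with second components that vanish identically. Substituting $V_0=(g^3,0)$ for the unknown shows that the first components of $M_k$ lie in $A$. So for large $k$ we have $M_k=A\times B_k$, for some subspace $B_k$ of $\Lambda$.

Now $JM_k\subset M_{k+1}$, and
\[
J(e,0)=(q_1e,\ \eta_1e),\qquad J(0,e)=(-e,\ -\eta_2e).
\]
For large $k$ this yields
\[
q_1\in A,\qquad \eta_1A\subset B_{k+1},\qquad B_k\subset A,\qquad \eta_2B_k\subset B_{k+1}.
\]
Since $\eta_2^N=0$, it follows that for all large $k$
\begin{equation}\label{eq:incl}
\sum_{j\ge0}\eta_1\eta_2^jA\ \subset\ B_k\ \subset\ A .
\end{equation}

Finally write $J^j(1,\eta_0)=(x_j,x_j')$. We have $x_j\in A_{j+1}\subset A$, and so $x_j'=q_1x_j-x_{j+1}\in A$. The recursion $x'_{j+1}=\eta_1x_j-\eta_2x'_j$ shows that $x_j'-\eta_0(-\eta_2)^j$ belongs to the left-hand side of \eqref{eq:incl}. Hence $\eta_0\eta_2^j\in A$. Thus $A$ contains all the generators of $\cA$. As $\Lambda=\sum_j\eta_2^j\cA$, \eqref{eq:incl} gives $\eta_1\Lambda\subset B_k$. Therefore $\cA\times\eta_1\Lambda\subset M_k$ for all large $k$.
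\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
(i) For complex $|\zeta|<1$ let $Y=(1-\zeta)^{-1/n}$, and let $\pi$ be its Taylor polynomial of degree less than $2K$. Grouping the remaining terms according to their degree modulo $K$ gives
\begin{equation}\label{eq:Y}
Y=\pi(\zeta)+\sum_{i=0}^{K-1}\zeta^{K+i}\xi_i(s),\qquad s=\zeta^K,
\end{equation}
where the $\xi_i$ are analytic for $|s|<1$ and vanish at $0$.

Regard the $\xi_i$ as indeterminates and substitute \eqref{eq:Y} in $(1-\zeta)Y^n-1$. The result is a polynomial in $\zeta$ and $\xi$ that is divisible by $\zeta^K$. Divide by $\zeta^K$ and reduce modulo $\zeta^K-s$. We obtain $\sum_{i<K}\zeta^i\Gamma_i(s,\xi)$, with rational polynomials $\Gamma_i$. For $\xi=\xi(s)$ and $0<|s|<1$, this polynomial in $\zeta$ vanishes at the $K$ distinct roots of $\zeta^K=s$. Hence $\Gamma(s,\xi(s))=0$, and by continuity $\Gamma(0,0)=0$.

The Jacobian $\partial_\xi\Gamma$ is the matrix of multiplication by $n(1-\zeta)Y^{n-1}$ in $\R[\zeta]/(\zeta^K-s)$, where $Y$ stands for the right-hand side of \eqref{eq:Y}. Its determinant is the product of the values of this element at the roots of $\zeta^K=s$, counted with multiplicity. Along the solution it equals
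\[
\prod_{\zeta^K=s}n\,(1-\zeta)^{1/n},
\]
which is nonzero for $0\le s<1$. The map $\Pi=\xi-(\partial_\xi\Gamma(0,0))^{-1}\Gamma$ has the required properties.

(ii) Since $y^{-1}=Y$ and $y=(1-\zeta)Y^{n-1}$, each $y^j$ with $j\ge-1$ is a rational polynomial in $\zeta$ and $Y$. Substitute \eqref{eq:Y}. The terms of degree less than $K$ in $\zeta$ do not involve $\xi$, and they form $\pi_j$. Dividing the other terms by $\zeta^K$ and reducing modulo $\zeta^K-s$ gives \eqref{eq:multi}. Averaging over the $K$-th roots of unity $\nu$, we find
\[
\zeta^{K+i}\psi_{ji}(\zeta^K)=\frac1K\sum_{\nu^K=1}\nu^{-i}\bigl((1-\nu\zeta)^{j/n}-\pi_j(\nu\zeta)\bigr).
\]
For $0\le\zeta<1$ we have $1-\zeta\le|1-\nu\zeta|\le2$, and the stated bounds follow.
\end{proof}

\end{document}
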